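# A Short Proof of Team-Optimal Distributed MMSE Estimation over Trees and Trees of Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of agents who repeatedly measure a Gaussian state through noisy linear models and communicate with their neighbors. Sayin, Kozat and Başar showed that over trees, and over trees of fully connected cells, exchanging local estimates is as good as exchanging all the measurements. We give one short proof for all these networks. We expand the estimate that an agent wants to compute and condition the expansion on a neighbor's data, which yields a triangular system with identity matrices on the diagonal. No likelihood, covariance or matrix inverse is computed, so singular models need no separate treatment. We also show that the class of networks cannot be enlarged.

## 1. Introduction

In a distributed network, a measurement reaches distant agents only by being relayed. Relaying every measurement takes messages whose size grows with the network, whereas an estimate has only the size of the state. Estimates, however, mix their sources. For example, if two stations report the position of a target after both have heard from a third, the recipient may be unable to avoid counting the third station twice.

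Sayin, Kozat and Başar [1] posed the choice of messages and estimates as a finite-horizon team problem. Their main theorem states that exchange of local estimates attains the *oracle performance*, i.e., the best performance with unrestricted messages, over tree networks [1, Theorem 3.1] and over tree networks involving cell structures [1, Theorem 3.2]. Their proof follows the sets of measurements crossing each link, and it treats trees, fully connected networks and cells in turn. The passage from these sets to their conditional means is asserted in the proof, and for trees it is made explicit through coupled matrix recursions. Dynamic states are studied in [2].

The shortest related arguments that we know first convert each estimate into an additive statistic and then subtract what has been counted twice. The channel filter does this over trees with information vectors [3]. Mossel, Olsman and Tamuz do it over trees with sums, when each agent has a single scalar measurement and the variances are equal [4, Theorem 3.2]. For finitely many states, log-likelihood ratios play the same role [5, 6]; in particular, Li and Tan [5] treat tree-like unions of cliques. In the vector Gaussian model, this conversion inverts the noise and error covariances. The model of [1] does not require them to be invertible, and fusion with singular covariances has been handled through generalized inverses or transformed measurements [7, 8].

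Here we remove the conversion. The estimate that an agent wants is already a sum over measurements, and the tower property shows that each neighbor's estimate reveals a partial sum. The coefficients of the sum never have to be identified. The other ingredients are borrowed. Isolating the new part of a report by subtraction is the idea of [1, 3, 5], and the packets used below are the sets of newly received measurements in [1], which we define by a formula instead of a recursion. Splitting a centralized estimate into local summands is classical in decentralized filtering [9, 10].

Our contributions are the following: 1) We prove Theorem 3.1, Corollary 3.1 and Theorem 3.2 of [1] together, for arbitrary dimensions and covariances, through one conditioning step. 2) Independently of that proof, we show that the statement fails over every other connected network.

Section 2 states the team problem and its lower bound. Section 3 contains the proof and the converse, and Section 4 concludes.

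*Notation:* Equalities between random vectors hold almost surely. Affine functions have deterministic coefficients, which may depend on the model and the network. The transpose of $A$ is $A'$.

## 2. Team Problem for Distributed-MMSE Estimation

Consider $m$ agents on a connected undirected graph with hop distance $d$. Let $\mathcal N_i$ be the set of neighbors of agent $i$, and let $\bar{\mathcal N}_i:=\mathcal N_i\cup\{i\}$. The state $x\in\mathbb R^p$ is Gaussian with mean $\bar x$ and covariance $\Sigma_x$. At times $t=1,\dots,T$, agent $i$ measures
$$
y_{i,t}=H_ix+n_{i,t},
$$
where $n_{i,t}\in\mathbb R^q$ is Gaussian with mean zero and covariance $\Sigma_{n_i}$. The state and all the noise vectors are mutually independent. The model and the network are known to every agent. We make no assumption on the rank of $H_i$, $\Sigma_x$ or $\Sigma_{n_i}$.

At time $t$, agent $i$ holds
$$
\delta_{i,t}:=\{y_{i,s}:s\le t\}\cup\{z_{j,i,s}:j\in\mathcal N_i,\ s<t\},
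$$
where $z_{j,i,s}\in\mathbb R^r$ is the message sent by $j$ to $i$ at time $s$. The agent chooses its estimate $u_{i,t}\in\mathbb R^p$ and its messages $z_{i,j,t}$ as measurable functions of $\delta_{i,t}$. The team minimizes
$$
\sum_{t=1}^T\sum_{i=1}^m E\|x-u_{i,t}\|^2 .
$$
By *exchange of local estimates* we mean the strategy with $r=p$ and
$$
z_{i,j,t}=u_{i,t}=E[x\mid\delta_{i,t}].
$$

### 2.1. A Lower Bound

We label a measurement by $a=(k,\tau)$, where $k$ is an agent and $\tau\ge1$ is a time, and we write $H_a:=H_k$. For a set $D$ of labels, $E[\,\cdot\mid D]$ denotes conditioning on $\{y_a:a\in D\}$. The measurements that can reach agent $i$ by time $t$, and the corresponding *oracle estimate*, are given by
$$
D_{i,t}:=\{(k,\tau):\tau+d(k,i)\le t\},\qquad u^o_{i,t}:=E[x\mid D_{i,t}].
$$
By the triangle inequality,
$$
D_{j,s}\subseteq D_{i,t}\qquad\text{for } j\in\mathcal N_i,\ s<t. \tag{1}
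$$
The following is the lower bound of [1].

**Proposition 2.1:** *For every $r$ and every strategy, $\delta_{i,t}$ is a function of the measurements in $D_{i,t}$. Hence $E\|x-u_{i,t}\|^2\ge E\|x-u^o_{i,t}\|^2$, with equality if and only if $u_{i,t}=u^o_{i,t}$.*

*Proof:* The first claim follows from (1) by induction on $t$. The second holds because the conditional mean is the unique minimizer of the mean-square error. $\square$

## 3. Distributed-MMSE Estimation through Exchange of Local Estimates

We first recall, from [1], how exchange of local estimates can miss this bound.

### 3.1. A Counter Example

In the *unit model*, $p=q=1$, $\bar x=0$ and $H_i=\Sigma_x=\Sigma_{n_i}=1$, so that
$$
u^o_{i,t}=\frac{1}{1+|D_{i,t}|}\sum_{a\in D_{i,t}}y_a. \tag{2}
$$
Take the cycle on agents $1,2,4,3$, in this order. At time $3$, agent $1$ sees $y_{2,2}$ only through $u^o_{2,2}$, sees $y_{3,2}$ only through $u^o_{3,2}$, and sees $y_{4,1}$ through both. In any linear combination of its data, the weight of $y_{4,1}$ is therefore the sum of the other two weights. In $u^o_{1,3}$, all three weights equal $1/9$.

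The difficulty is that $y_{4,1}$ enters the neighborhood of agent $1$ at two places. This cannot happen in the networks that we consider next.

### 3.2. Tree Networks With or Without Cell Structures

A *cell* is a set of pairwise linked agents. A connected network is a *tree of cells* if every cycle lies within a cell. These are the tree networks involving cell structures of [1], known in graph theory as block graphs. They include all trees and all fully connected networks.

**Theorem 3.1:** *Over a tree of cells, each oracle estimate $u^o_{i,t}$ is an affine function of*
$$
\{y_{i,s}:s\le t\}\cup\{u^o_{j,s}:j\in\mathcal N_i,\ s<t\}. \tag{3}
$$
*Consequently, exchange of local estimates gives $u_{i,t}=u^o_{i,t}$ for all $i$ and $t$, and it is team-optimal among strategies with messages of any size.*

*Proof:* Fix $i$ and $t$. We first group the measurements by where and when they enter $\bar{\mathcal N}_i$.

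If we delete all links between members of $\bar{\mathcal N}_i$, no two members remain connected. Otherwise, a shortest remaining path between two members would join two neighbors of $i$ through agents outside $\bar{\mathcal N}_i$. Adding $i$ would then give a cycle containing both $i$ and a non-neighbor of $i$. Hence all paths from an agent $k$ to $\bar{\mathcal N}_i$ first meet it at the same member $g(k)$, and
$$
d(k,j)=d(k,g(k))+d(g(k),j)\qquad\text{for } j\in\bar{\mathcal N}_i. \tag{4}
$$
For $j\in\bar{\mathcal N}_i$ and $s\ge1$, define the *packet*
$$
P_{j,s}:=\{(k,\tau):g(k)=j,\ \tau+d(k,j)=s\}.
$$
The packets partition the labels, and $P_{i,s}=\{(i,s)\}$. By (4), $D_{j,s}$ is the union of the packets $P_{l,\rho}$ with $\rho+d(l,j)\le s$. Apart from $P_{j,s}$ itself, all of these have $\rho<s$.

Since conditional means of jointly Gaussian vectors are affine, there are a vector $c$ and matrices $M_a$ such that
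$$
u^o_{i,t}=c+\sum_{a\in D_{i,t}}M_ay_a. \tag{5}
$$
Let $w_{j,s}$ be the part of this sum that comes from $P_{j,s}$. It suffices to show that each $w_{j,s}$ is affine in (3). This is clear for $j=i$. The other packets that make up $D_{i,t}$ have $j\in\mathcal N_i$ and $s<t$.

For such $j$ and $s$, apply $E[\,\cdot\mid D_{j,s}]$ to (5). By (1) and the tower property, the left side becomes $u^o_{j,s}$. On the right side, $y_a$ is unchanged if $a\in D_{j,s}$. Otherwise it becomes $H_au^o_{j,s}$, because $n_a$ has mean zero and is independent of the measurements in $D_{j,s}$. Rearranging, we obtain
$$
w_{j,s}=\Big(I-\sum_{a\in D_{i,t}\setminus D_{j,s}}M_aH_a\Big)u^o_{j,s}\;-\;c\;-\sum_{\substack{l\in\bar{\mathcal N}_i,\ \rho<s\\ \rho+d(l,j)\le s}}w_{l,\rho}. \tag{6}
$$
The last sum involves only earlier packets and is empty for $s=1$. By induction on $s$, every $w_{j,s}$ is affine in (3), and hence so is $u^o_{i,t}$.

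Finally, let the agents exchange local estimates. If all messages before time $t$ were oracle estimates, then $\delta_{i,t}$ is the list (3). Thus $u^o_{i,t}$ is a function of $\delta_{i,t}$, and by Proposition 2.1 it is the best one, i.e., $E[x\mid\delta_{i,t}]=u^o_{i,t}$. By induction on $t$, the lower bound is attained for every agent at every time. $\square$

**Remark 3.1:** *The information-form approach rests on the identity*
$$
\hat\Sigma_{j,s}^{-1}u^o_{j,s}=\Sigma_x^{-1}\bar x+\sum_{(k,\tau)\in D_{j,s}}H_k'\Sigma_{n_k}^{-1}y_{k,\tau},
$$
*where $\hat\Sigma_{j,s}$ is the error covariance. That identity has to be derived from Gaussian densities or the matrix inversion lemma, and it is undefined if an agent measures some component without noise. In (6), the unknown $w_{j,s}$ has coefficient $I$, so there is nothing to invert.*

**Remark 3.2:** *Gaussianity is used only in (5). Suppose that the state and the zero-mean noises are merely uncorrelated, with finite second moments. Replacing each conditional mean by the best affine estimate, the same proof gives optimality among affine strategies. The matrices $H_a$ and the noise covariances may also vary with time.*

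### 3.3. Other Networks

Cell structures are described informally in [1]. The next result, which is not needed for Theorem 3.1, shows that the theorem holds for no wider class of connected networks than the one defined above. Li and Tan [5] give negative results for agents who know only their own neighborhoods; here the agents know the whole network.

**Proposition 3.1:** *Consider the unit model over a connected network of diameter $\kappa$, with $T\ge\kappa+2$. If exchange of local estimates attains the oracle performance, then the network is a tree of cells.*

*Proof:* By Proposition 2.1, all estimates are oracle estimates. Fix $i$. Then $u^o_{i,T}=E[x\mid\delta_{i,T}]$ is a linear combination of the variables (3) with $t=T$. The measurements are linearly independent, so we may compare coefficients using (2). This gives numbers $b_{j,s}$ such that
$$
\sum_{j\in\mathcal N_i}\ \sum_{s=\tau+d(k,j)}^{T-1}b_{j,s}=1\qquad\text{for all }(k,\tau)\in D_{i,T}\text{ with }k\ne i. \tag{7}
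$$

Take $\tau=T-d(k,i)$. Then (7) says that the numbers $b_{j,T-1}$ sum to $1$ over those neighbors $j$ that are closer to $k$ than $i$ is. Choosing $k\in\mathcal N_i$ shows that every $b_{j,T-1}$ equals $1$. Hence, for every $k\neq i$, exactly one neighbor $g$ of $i$ is closer to $k$.

Next take $\tau=T-1-d(k,i)\ge1$, and let $L(k):=\{l\in\mathcal N_i:d(k,l)=d(k,i)\}$. Now (7) reads $b_{g,T-2}+|L(k)|=0$. The same equation holds with $g$ in place of $k$, so $|L(k)|=|L(g)|$. The set $L(g)$ consists of the common neighbors of $i$ and $g$. Each of these is within distance $d(k,i)$ of $k$, and by the uniqueness of $g$ it lies in $L(k)$. Therefore $L(k)=L(g)$.

These conclusions hold for every $i$. Thus, if we root the network at any agent $k$, every other agent has a unique *parent* one hop closer to $k$, and linked agents at equal depth have the same parent. Every link therefore joins a parent to a child or joins two siblings.

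Let $v$ be an agent with $d(k,v)\ge2$, and let $h$ be its ancestor at depth one. Every link leaving the set of proper descendants of $h$ ends at $h$. Hence every path from $v$ to $k$ passes through $h$, and no cycle contains both $v$ and $k$. The agents on any cycle are therefore pairwise linked. $\square$

## 4. Conclusion

The theorem of Sayin, Kozat and Başar follows from two observations. Over a tree of cells, each measurement enters an agent's neighborhood at a single place. By the tower property, each neighbor's estimate reveals a partial sum of the agent's own oracle estimate. The agent can therefore recover that estimate one packet at a time, whatever the ranks of the covariances. Trees of cells are exactly the connected networks over which exchange of local estimates attains the oracle performance for all models and horizons. A natural further question is how large the messages must be over other networks.

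## References

[1] M. O. Sayin, S. S. Kozat, T. Başar, Team-optimal distributed MMSE estimation in general and tree networks, *Digital Signal Processing* 64 (2017) 83–95. arXiv:1610.00681.

[2] O. F. Kılıç, T. Ergen, M. O. Sayin, S. S. Kozat, Team-optimal online estimation of dynamic parameters over distributed tree networks, *Signal Processing* 154 (2019) 148–158.

[3] S. Grime, H. F. Durrant-Whyte, Data fusion in decentralized sensor networks, *Control Engineering Practice* 2 (5) (1994) 849–863.

[4] E. Mossel, N. Olsman, O. Tamuz, Efficient Bayesian learning in social networks with Gaussian estimators, arXiv:1002.0747.

[5] W. Li, X. Tan, Locally Bayesian learning in networks, *Theoretical Economics* 15 (2020) 239–278.

[6] J. Hązła, A. Jadbabaie, E. Mossel, M. A. Rahimian, Bayesian decision making in groups is hard, arXiv:1705.04770.

[7] R. J. Elliott, J. van der Hoek, Optimal linear estimation and data fusion, *IEEE Transactions on Automatic Control* 51 (4) (2006) 686–689.

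[8] Z. Duan, X. R. Li, Lossless linear transformation of sensor data for distributed estimation fusion, *IEEE Transactions on Signal Processing* 59 (1) (2011) 362–372.

[9] J. L. Speyer, Computation and transmission requirements for a decentralized linear-quadratic-Gaussian control problem, *IEEE Transactions on Automatic Control* 24 (2) (1979) 266–269.

[10] A. S. Willsky, M. G. Bello, D. A. Castañon, B. C. Levy, G. C. Verghese, Combining and updating of local estimates and regional maps along sets of one-dimensional tracks, *IEEE Transactions on Automatic Control* 27 (4) (1982) 799–813.
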